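# An integral test for slowly varying interface fluctuations of lattice fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider free lattice fermions in a linear potential, or equivalently Hermitian Schur measures, with fixed hopping coefficients and a large coupling $\theta$. Multicritical tuning lowers the fluctuations of the rightmost fermion from $\theta^{1/3}$ to $\theta^{1/(2m+1)}$. We ask how much further they can be lowered when the hopping may have infinite range and the Fermi sea any number of cuts. For a slowly varying function $\sigma$, we prove that some non-trivial model has tight fluctuations at scale $\sigma(\theta)$, around some centring, if and only if $\int^\infty \mathrm d\theta/(\theta\sigma(\theta))<\infty$. Thus $\log\theta\,\log\log\theta$ is an impossible scale, while $\log\theta\,(\log\log\theta)^2$ occurs. Every slowly varying scale passing the test is attained by a smooth model whose Fermi sea has any prescribed number $n$ of cuts near the edge. The limiting distribution is then the $2n$-th power of an explicit Fredholm determinant.

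## 1. Introduction

### 1.1 Context

Under the Poissonised Plancherel measure, the first part of a partition of linear size $\theta$ has Tracy–Widom fluctuations of order $\theta^{1/3}$ [BDJ99]. Other Schur measures have a more rigid interface. Betea, Bouttier and Walsh [BBW23], and independently Kimura and Zahabi [KZ21a], found that tuning finitely many parameters gives fluctuations of order $\theta^{1/(2m+1)}$ for any $m\ge1$. The limits are the distributions $F_{2m+1}$ of Le Doussal, Majumdar and Schehr [LDMS18].

Walsh [Wal23] removed the assumption that the Fermi sea is connected. She found the same exponents together with an oscillating kernel, argued that two cuts lead to $F_{2m+1}^2$, and conjectured that $n$ cuts lead to $F_{2m+1}^n$.

These exponents tend to zero, and the limit $m\to\infty$ is discussed formally in [KZ21b, Section 5.2]. One might therefore hope that infinitely many parameters, used to flatten the edge or to split the sea, could produce an interface of bounded width. We show that they cannot, and we find the exact threshold among slowly varying scales. The works above analyse a saddle point of finite order. We are not aware of an earlier lower bound that holds without such local information.

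### 1.2 The model and related models

Consider fermions on $\mathbb Z+\frac12$ with the Hamiltonian
$$H_{\theta\gamma}=\sum_k\Big[k:\!c_k^\dagger c_k\!:-\,\theta\sum_{r\ge1}r\gamma_r\,(c_k^\dagger c_{k+r}+c_k^\dagger c_{k-r})\Big].$$
For real, finitely supported $\gamma$, the sites occupied in the ground state form the set $\{\lambda_i-i+\frac12\}$, where the partition $\lambda$ follows the Hermitian Schur measure [BBW23, Wal23]
$$\mathbb P_{\theta\gamma}(\lambda)=e^{-\theta^2\sum_r r\gamma_r^2}\,s_\lambda[\theta\gamma]^2 .\tag{1.1}$$
Here $s_\lambda[\theta\gamma]$ is the Schur function at the Miwa times $\theta\gamma_r$. By the Cauchy identity, the weights $s_\lambda[\theta\gamma]^2$ are summable exactly when $\gamma$ lies in the Hilbert space
$$\mathcal H=\Big\{\gamma\in\mathbb R^{\mathbb N}:\ \sum_r r\gamma_r^2<\infty\Big\}.$$
We take (1.1) as the definition of the model on all of $\mathcal H$. The rightmost fermion is at $k_{\max}=\lambda_1-\frac12$.

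**The kernel.** Put
$$\Phi(\phi)=\sum_{r\ge1}2\gamma_r\sin r\phi,\qquad u_\theta(\phi)=e^{i\theta\Phi(\phi)}=\sum_{\nu\in\mathbb Z}J_\nu e^{i\nu\phi}.$$
Both functions lie in the Sobolev space $H^{1/2}$ of the circle, and the $J_\nu$ are real. Okounkov's theorem [Oko01] states that the occupied sites form a determinantal process with kernel
$$K(k,k')=\sum_{j\ge0}J_{k+j+1/2}\,J_{k'+j+1/2}.$$
This extends from finitely supported $\gamma$ to $\mathcal H$ by continuity. Indeed, $\gamma\mapsto(J_\nu)$ is continuous into $l^2$, and $\gamma\mapsto\mathbb P_{\theta\gamma}$ is continuous in total variation by Scheffé's lemma.

Consequently, for each integer $\ell$,
$$\mathbb P_{\theta\gamma}(k_{\max}<\ell)=\det(1-\mathsf H\mathsf H^*),\qquad \mathsf H=(J_{\ell+1+i+j})_{i,j\ge0}.\tag{1.2}$$
The matrix $\mathsf H$ is a contraction, and its squared Hilbert–Schmidt norm is
$$T_\theta(\ell)=\sum_\nu(\nu-\ell)_+J_\nu^2 .$$
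We use the same formula for real $\ell$, so that $T_\theta$ is convex and non-increasing. For integer $\ell$, (1.2) gives
$$1-T_\theta(\ell)\le\mathbb P_{\theta\gamma}(k_{\max}<\ell)\le e^{-T_\theta(\ell)}.\tag{1.3}$$

**Fermi seas.** When $D=\Phi'$ is continuous, we follow [Wal23] in writing $b=\max D$ and calling $I_x=\{\phi:D(\phi)\ge x\}$ the Fermi sea at $x$. Its cuts are the components of its complement in the circle.

**Unitary matrix models.** Up to normalisation, (1.2) is the partition function of a model of $\ell\times\ell$ unitary matrices [BBW23, Theorem 8]. In that language, we study the width in $\ell$ of the double scaling window.

### 1.3 Main results

A positive measurable function $\sigma$ is *slowly varying* if $\sigma(a\theta)/\sigma(\theta)\to1$ as $\theta\to\infty$, for every $a>0$. Given $\varepsilon>0$, let the *width* $w(\theta)$ be the least number of consecutive sites which contain $k_{\max}$ with $\mathbb P_{\theta\gamma}$-probability at least $1-\varepsilon$.

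**A lower bound for every model.** The first result needs no assumption on the Fermi seas, and $D$ need not even be a function.

**Theorem 1.** *There are absolute constants $\varepsilon,\delta>0$ with the following property. For every non-zero $\gamma\in\mathcal H$ there is $C_\gamma<\infty$ such that, for any $N$ and any numbers $\sigma_0,\dots,\sigma_N$ satisfying*
$$\sigma_j\ge w(2^j),\qquad 2^{-\delta}\le\sigma_{j+1}/\sigma_j\le2^{\delta},\tag{1.4}$$
*we have*
$$\sum_{j=0}^N\frac1{\sigma_j}\le C_\gamma.\tag{1.5}$$
*In particular:*

*(a) $\max_{0\le j\le N}w(2^j)\ge(N+1)/C_\gamma$ for every $N$.*

*(b) If $\sigma$ is slowly varying and $(k_{\max}-\mu(\theta))/\sigma(\theta)$ is tight as $\theta\to\infty$ for some function $\mu$, then*
$$\int^\infty\frac{\mathrm d\theta}{\theta\,\sigma(\theta)}<\infty.\tag{1.6}$$

**Flat bands attain the bound.** For $p,p',x>0$, define
$$A(p)=\frac{\Gamma(ip)\,e^{-\pi p/2}}{2\pi},\qquad \mathcal K(p,p')=\int_0^\infty A(p+v)\overline{A(p'+v)}\,\mathrm dv,\qquad G(x)=\det(1-\mathcal K)_{L^2([x,\infty))}.$$
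Set $G(x)=0$ for $x\le0$.

**Theorem 2.** *Let $\sigma$ be slowly varying and satisfy (1.6). Let $I$ be a proper subset of the circle, symmetric under $\phi\mapsto-\phi$, made of $n\ge1$ disjoint closed arcs of positive length. Then there is $\gamma\in\mathcal H$ such that $D$ is $C^\infty$, $I_b=I$, the sea $I_x$ has $n$ cuts for all $x$ slightly below $b$, and*
$$\lim_{\theta\to\infty}\mathbb P_{\theta\gamma}\Big(\frac{k_{\max}-b\theta}{\sigma(\theta)}<x\Big)=G(x)^{2n}\qquad\text{for all }x\in\mathbb R.$$
*The limit is a continuous distribution function, and all moments converge.*

The exponent is $2n$ because the two ends of each arc contribute independently. These models have infinite range, so they lie outside the scope of Walsh's conjecture. Combining the two theorems with Chebyshev's inequality gives the following.

**Corollary 3.** *For a slowly varying $\sigma$, condition (1.6) is equivalent to each of these statements:*

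- *Some non-zero $\gamma\in\mathcal H$ has $\operatorname{Var}(k_{\max})=O(\sigma(\theta)^2)$.*
- *For some non-zero $\gamma\in\mathcal H$ and some $\mu$, the variable $(k_{\max}-\mu(\theta))/\sigma(\theta)$ is tight.*
- *For some non-zero $\gamma\in\mathcal H$ and some $\mu$, that variable has a non-degenerate limit law.*

**Exceptional couplings.** The maximum in Theorem 1(a) cannot be replaced by a bound on $w(\theta)$ at every large $\theta$.

**Proposition 4.** *Let $\omega(\theta)\to\infty$. For all $\gamma$ in a dense $G_\delta$ subset of $\mathcal H$, there are $\theta_i\to\infty$ and integers $\mu_i$ such that $\mathbb P_{\theta_i\gamma}(|k_{\max}-\mu_i|\le\omega(\theta_i))\to1$.*

### 1.4 Outline

Section 2 gives a heuristic for (1.6), and then shows that a narrow interface makes the symbol almost analytic. In Section 3 we prove Theorem 1 by following an energy under repeated doubling of $\theta$. Section 4, which is independent of these two, proves Theorem 2. Proposition 4 is proved in Appendix A.

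## 2. Narrow interfaces and almost analytic symbols

### 2.1 A heuristic from the Fermi sea

The fermions within distance $\sigma$ of $b\theta$ should have momenta in $I_{b-\sigma/\theta}$. Doubling $\theta$ removes a shell from this sea. By the uncertainty principle, an interface resolved at scale $\sigma$ requires that shell to have length at least of order $1/\sigma$. Successive shells are disjoint subsets of the circle, which suggests (1.5).

We do not use this argument below. In general the seas are not defined, and the centring need not be linear in $\theta$. Instead, we extend the symbol to the upper half-plane. The sea becomes the region where the extension has modulus near $1$, and the shell the region where its modulus is far from both $0$ and $1$.

### 2.2 From the interface to Fourier coefficients

Let $\varepsilon\le\frac1{10}$ and $\delta\le10^{-3}$. Their values will be fixed at the end of Section 3.2, and until then the positive constants $c,C$ do not depend on them. Dependence on $\gamma$ is always indicated.

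For every $j\ge0$, fix a block of $w(2^j)$ sites as in the definition of the width. Let $\ell_j$ be the integer immediately to its right. If $(\sigma_j)$ satisfies (1.4), then $\sigma_j\ge1$, and (1.3) gives
$$T_{2^j}(\ell_j)\le2\varepsilon,\qquad T_{2^j}(\ell_j-\sigma_j)\ge1-\varepsilon.\tag{2.1}$$
Define the unimodular function $v_j(x)=e^{i\ell_jx}\,\overline{u_{2^j}(x)}$. Its Fourier coefficients are $\hat v_j(\xi)=J_{\ell_j-\xi}$, and they satisfy
$$\sum_{\xi\le-t}|\hat v_j(\xi)|^2\le\frac{2\varepsilon}t\quad(t>0),\qquad\quad\sum_{|\xi|\le\sigma_j}|\hat v_j(\xi)|^2\ge\frac1{4\sigma_j}.\tag{2.2}$$
The first bound is Markov's inequality. The second follows from (2.1) and $(\sigma-\xi)_+\le2\sigma\mathbf 1_{|\xi|\le\sigma}+2(-\xi)_+$.

### 2.3 Extension to the upper half-plane

We work with functions on $\mathbb R$ that are $2\pi$-periodic up to a factor $e^{i\beta x}$, with $\beta$ real. Their frequencies lie in $\beta+\mathbb Z$. The norms $\|\cdot\|_p$ are taken over one period with the measure $\mathrm dx/2\pi$.

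Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. Put $M(s)=\chi(s)e^{-s}$ and
$$P_yf(x)=\sum_\xi M(y\xi)\hat f(\xi)e^{i\xi x},\qquad0<y\le1.$$
This is a version of the classical almost analytic extension (see [Dyn93]). Since $M$ is a Schwartz function, Young's inequality gives
$$\|P_yf\|_q\le Cy^{1/q-1/p}\|f\|_p\qquad(1\le p\le q\le\infty).\tag{2.3}$$
For the same reason, if $|f|=1$ then $W(x,y)=P_yf(x)$ satisfies
$$|W|+y|\nabla W|\le C.\tag{2.4}$$
We call a unimodular $f$ *admissible at height $y$* if
$$\sum_{\xi<-1/y}|\hat f(\xi)|^2\le4\varepsilon y.$$
By (2.2), each $v_j$ is admissible at all heights.

**Lemma 5.** *If $f$ is admissible at height $y$, then $E=P_y(f^2)-(P_yf)^2$ satisfies $\|E\|_2^2\le C\varepsilon y$ and $\|E\|_\infty\le C\sqrt\varepsilon$.*

*Proof.* Let $q$ be the part of $f$ with frequencies below $-1/y$. The frequencies of $(f-q)^2$ are at least $-2/y$, so $P_y((f-q)^2)=(P_y(f-q))^2$. Therefore
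$$E=P_y(2fq-q^2)-2\,P_yf\,P_yq+(P_yq)^2 .$$
By (2.3), both $\|E\|_2$ and $y^{1/2}\|E\|_\infty$ are at most $C(\|q\|_2+y^{-1/2}\|q\|_2^2)$. Finally, $\|q\|_2^2\le4\varepsilon y$. ∎

Let $d(\zeta)$ be the distance from $|\zeta|$ to $\{0,1\}$. For a function $g\ge0$ on the half-plane, periodic in $x$, let $\mathrm{Av}_y\,g(x)$ be its mean over the disc with centre $(x,y)$ and radius $y/2$. By Jensen's inequality,
$$\|\mathrm{Av}_y\,g\|_p^p\le\frac Cy\int_{y/2}^{3y/2}\|g(\cdot,y')\|_p^p\,\mathrm dy'\qquad(p=1,2).\tag{2.5}$$

**Lemma 6.** *Let $f$ be admissible at a height $y\le\frac12$, with extension $W$. Then*
$$y|\partial_xW(x,y)|\le C\,\mathrm{Av}_y[d(W)](x)+e(x),\qquad\text{where }\|e\|_2^2\le C\varepsilon y.$$

*Proof.* First let $F$ be holomorphic on the unit disc and bounded by an absolute constant. We claim that $|F'(0)|$ is at most $C$ times the mean of $d(F)$. There are three cases, according to the values of $|F|$ on the closed disc of radius $\frac12$.

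- If $|F|=\frac12$ somewhere, Cauchy's estimate gives $d(F)\ge\frac14$ on a disc of radius $c$, while $|F'(0)|\le C$.
- If $|F|<\frac12$ throughout, then $d(F)=|F|$ there, and Cauchy's formula gives the claim.
- If $|F|>\frac12$ throughout, then $\log|F|$ is harmonic there and $\big|\log|F|\big|\le2d(F)$. The claim follows from the interior gradient estimate and $|F'|=|F|\,\big|\nabla\log|F|\big|$.

Now apply the claim, rescaled to the disc defining $\mathrm{Av}_y$, to
$$F(z)=\sum_\xi\chi(y\xi)\hat f(\xi)e^{i\xi z}.$$
This function is bounded by $C$ for $\operatorname{Im}z\in[y/2,3y/2]$, because the functions $\chi(s)e^{-ts}$ with $t\in[\frac12,\frac32]$ are bounded in Schwartz space. Also $F'(x+iy)=\partial_xW(x,y)$.

For $y'\in[y/2,3y/2]$, the difference $F(\cdot+iy')-W(\cdot,y')$ is obtained from $f$ by the multiplier $(\chi(y\xi)-\chi(y'\xi))e^{-y'\xi}$. This multiplier is bounded and vanishes for $\xi\ge-1/y$, so the difference has squared norm at most $C\varepsilon y$. Since $d$ is $1$-Lipschitz, we may take $e=C\,\mathrm{Av}_y|F-W|$. ∎

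### 2.4 Doubling the coupling

For $j<N$, set $a_j=2\ell_j-\ell_{j+1}$, so that $v_j^2=e^{ia_jx}v_{j+1}$. The next lemma says that the position of the interface approximately doubles with $\theta$. It is an approximate form of Titchmarsh's convolution theorem [Tit26].

**Lemma 7.** *We have $-\sigma_{j+1}\le a_j\le C\sigma_j^4$. Moreover, if $0<Y\le1$ and $a_jY\ge2$, then there is $g\ge0$ such that*
$$|P_Yv_j|^2\le g+Ce^{-a_jY/2},\qquad\|g\|_2^2\le CY.\tag{2.6}$$

*Proof.* Let $\Pi$ denote projection onto the indicated frequencies, and regard $u=u_\theta$ as a multiplication operator. Then $T_\theta(\ell)=\|\Pi_{\ge\ell}\,u\,\Pi_{<0}\|_{\rm HS}^2$ for integer $\ell$. The usual product rule for Hankel operators reads
$$\Pi_{\ge2\ell}\,u^2\,\Pi_{<0}=(\Pi_{\ge2\ell}\,u\,\Pi_{<\ell})\,u\,\Pi_{<0}+\Pi_{\ge2\ell}\,u\,(\Pi_{\ge\ell}\,u\,\Pi_{<0}),$$
and it gives $T_{2\theta}(2\ell)\le4T_\theta(\ell)$. Hence $T_{2^{j+1}}(2\ell_j)\le8\varepsilon<1-\varepsilon$, and (2.1) yields $a_j\ge-\sigma_{j+1}$.

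To prove (2.6), put $s_0=a_jY/2\ge1$ and write
$$M(s)=M(s)\big(1-\chi(s-s_0)\big)+e^{-s_0}M(s-s_0).$$
Split $P_Y(v_j^2)$ accordingly. The first part involves only the frequencies $\xi\le a_j/2$ of $v_j^2$. By (2.2) for $v_{j+1}$, its squared norm is at most $C/a_j\le CY$. The second part is bounded by $Ce^{-s_0}$. Lemma 5 now gives (2.6).

Finally, suppose that $a_j\ge4\sigma_j^2$, and take $Y=a_j^{-1/2}$. Integrating (2.6) and using the second bound in (2.2), we get
$$c/\sigma_j\le\|P_Yv_j\|_2^2\le Ca_j^{-1/4}.$$
Thus $a_j\le C\sigma_j^4$. ∎

## 3. A lower bound on the fluctuations

### 3.1 An energy inequality

We first choose a frame in which doubling $\theta$ squares the symbol exactly. Put
$$k_j=\ell_j-2^{j-N}\ell_N,\qquad f_j=e^{-ik_jx}v_j,\qquad W_j(x,y)=P_yf_j(x).$$
Then $a_j=2k_j-k_{j+1}$ and $f_{j+1}=f_j^2$. Since $k_j=\sum_{i=j}^{N-1}2^{j-i-1}a_i$, Lemma 7 and (1.4) give
$$-C\sigma_j\le k_j\le C\sigma_j^4.\tag{3.1}$$

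The sequence $k_j$ may be irregular, so we replace it by an envelope, in the manner of Tao's frequency envelopes [Tao01]. For a large absolute constant $L$, to be fixed in Section 3.3, set
$$\rho_j=\max\Big\{L\sigma_j,\ \max_{0\le i\le N}2^{-11\delta|i-j|}k_i\Big\},\qquad h_j=\frac1{4\rho_j}.$$
Then $|k_j|\le\rho_j$ and $2^{-11\delta}\le h_{j+1}/h_j\le2^{11\delta}$. By (2.2), $f_j$ is admissible at every height $y\le2h_j$. The constants $c,C$ in the three lemmas below do not depend on $L$.

With the Ginzburg–Landau potential $U(\zeta)=(1-|\zeta|^2)^2$, define the *energy* and the *flux*
$$\mathcal E_j=\frac1{h_j}\int_0^{h_j}\|U(W_j(\cdot,y))\|_1\,\mathrm dy,\qquad\mathcal F_j=\frac1{h_j}\int_0^{h_j}\|d(W_j(\cdot,y))\|_2^2\,\mathrm dy.$$
By (2.4), $0\le\mathcal E_j\le C$. The flux plays the role of the length of the shell.

**Lemma 8.** *If $\delta$ is small enough, then $\mathcal E_{j+1}-\mathcal E_j\ge c\mathcal F_j-C\varepsilon h_j$ for all $j<N$.*

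*Proof.* For $|\zeta|\le C$ we have
$$U(\zeta^2)-U(\zeta)\ge2|\zeta|^2(1-|\zeta|^2)^2\ge\tfrac12d(\zeta)^2,\qquad|(\nabla U)(\zeta^2)|\le Cd(\zeta).$$
Taylor's formula at $\zeta^2$ and the arithmetic–geometric mean inequality then give, for $|\zeta|,|\zeta'|\le C$,
$$U(\zeta')-U(\zeta)\ge\tfrac14d(\zeta)^2-C|\zeta'-\zeta^2|^2.\tag{3.2}$$
Take $\zeta=W_j(x,th_j)$ and $\zeta'=W_{j+1}(x,th_{j+1})$, and average over $x$ and $t\in(0,1)$. The left side becomes $\mathcal E_{j+1}-\mathcal E_j$, and $d(\zeta)^2$ averages to $\mathcal F_j$.

It remains to bound the error. By Lemma 5, $\zeta'-W_j(x,th_{j+1})^2$ has mean square at most $C\varepsilon h_j$. Since $|\log(h_{j+1}/h_j)|\le11\delta$, the difference $W_j(x,th_{j+1})^2-\zeta^2$ has mean square at most
$$\frac{C\delta^2}{h_j}\int_0^{2h_j}\|y\partial_yW_j\|_2^2\,\mathrm dy\le\frac{C\delta^2}{h_j}\int_0^{h_j/2}\|y\partial_xW_j\|_2^2\,\mathrm dy\le C\delta^2(\mathcal F_j+\varepsilon h_j).$$
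The first inequality follows from Parseval's identity and $|M'(s)|\le CM(s/4)$. The second follows from Lemma 6 and (2.5). For small $\delta$, the term $C\delta^2\mathcal F_j$ is absorbed by $\frac14\mathcal F_j$. ∎

### 3.2 A lower bound on the flux

The hypothesis $\gamma\ne0$ enters only here.

**Lemma 9.** *Let $\varepsilon$ and $\delta$ be below suitable absolute constants. For $\gamma\ne0$ there is $B_\gamma$ such that, if $\min_i\sigma_i\ge B_\gamma$, then*
$$\mathcal F_j\ge ch_j\qquad\text{whenever }h_j\ge B_\gamma2^{-j}.$$

*Proof.* Consider $|W_j|$ on the strip $h_j/2\le y\le h_j$.

If $|W_j|=\frac12$ at some point, then (2.4) gives $d(W_j)\ge\frac14$ on an area $ch_j^2$ of the strip. Hence $\mathcal F_j\ge ch_j$.

If $|W_j|<\frac12$ throughout, then $d(W_j)=|W_j|$ on the strip. By (2.2), the frequencies $|\xi|\le2\rho_j$ of $f_j$ carry mass at least $1/(4\sigma_j)$. Parseval's identity gives $\mathcal F_j\ge c/\sigma_j\ge ch_j$.

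It remains to exclude the case where $|W_j|>\frac12$ throughout. Put $Z_i(x)=W_i(x,h_i)$. By Lemma 5 and (2.4),
$$\|Z_{i+1}-Z_i^2\|_\infty\le\eta:=C(\sqrt\varepsilon+\delta).$$
For $\eta<\frac14$, backward induction gives $|Z_i|>\frac12$ for all $i\le j$. Let $\alpha_i$ be a continuous argument of $Z_i$. Then $\alpha_{i+1}-2\alpha_i$ stays within $C\eta$ of a constant, and $|\alpha_j'|\le C/h_j$. The oscillations over $[-2\pi,4\pi]$ therefore satisfy
$$\operatorname{osc}\alpha_i\le C2^{i-j}/h_j+C\eta\qquad(i\le j).\tag{3.3}$$

For $x,t\in[0,2\pi]$, write $\Delta f(x,t)=f(x+t)f(x-t)\overline{f(x)}^{\,2}$. Linear phases cancel in this product, so $\Delta f_i=(\Delta\bar u_1)^{2^i}$.

The function $\Delta u_1$ is not almost everywhere $1$. Otherwise $u_1(x+t)u_1(x-t)$ would not depend on $t$, so $u_1$ would have only one non-zero Fourier coefficient. The kernel $K$ would then be a diagonal projection, and the configuration would be deterministic. This is impossible, because $\mathbb P_\gamma(\emptyset)=e^{-\sum r\gamma_r^2}\in(0,1)$.

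Repeated squaring takes any unimodular number other than $1$ into $\{\operatorname{Re}\zeta\le-\frac12\}$ at some step. Hence there is an index $i=i(\gamma)$ such that $\operatorname{Re}\Delta f_i\le-\frac12$ on a set of measure $c_\gamma>0$. Fix this $i$.

If $B_\gamma$ is large, the hypothesis $h_j\ge B_\gamma2^{-j}$ implies $j\ge i$, and (3.3) gives $\operatorname{osc}\alpha_i\le\frac12$. So $\operatorname{Re}\Delta Z_i>0$ everywhere. It follows that
$$c_\gamma\le C\,\|\Delta(e^{-h_ik_i}Z_i)-\Delta f_i\|_{L^1}\le C\,\|e^{-h_ik_i}Z_i-f_i\|_2 .$$
On the other hand, $M$ is bounded and Lipschitz, and $M(-h_ik_i)=e^{h_ik_i}$ with $|h_ik_i|\le\frac14$. Thus
$$\|e^{-h_ik_i}Z_i-f_i\|_2^2\le C\sum_\xi\min(1,h_i^2\xi^2)\,|\hat v_i(\xi)|^2 .$$
The function $v_i$ depends neither on $N$ nor on the $\sigma_j$, and $h_i\le1/B_\gamma$. The right side therefore tends to $0$ as $B_\gamma\to\infty$, which gives a contradiction. ∎

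Multiplying all the $\sigma_j$ by a constant depending on $\gamma$, we may assume from now on that $\min_j\sigma_j\ge B_\gamma$. Summing Lemmas 8 and 9 gives
$$\sum_{j<N}\mathcal F_j\le C+C\varepsilon\sum_{j<N}h_j,\qquad\sum_{j<N}h_j\le2B_\gamma+C\sum_{j<N}\mathcal F_j.$$
We now fix $\delta$ and $\varepsilon$ small enough for both lemmas, and so that $C^2\varepsilon\le\frac12$ here. Then
$$\sum_{j<N}\mathcal F_j+\sum_{j\le N}h_j\le C_\gamma.\tag{3.4}$$

### 3.3 Peaks of the centring

If $k_j=O(\sigma_j)$, then (3.4) already proves (1.5). To allow an arbitrary centring, we show that a large value of $k_i/\sigma_i$ forces a flux much larger than $1/\sigma_i$. Call $i$ a *peak* if $\rho_i=k_i$, and in that case put
$$R_i=k_i/\sigma_i\ge L,\qquad\tau_i=\lceil\tfrac14\log_2R_i\rceil.$$

**Lemma 10.** *If $L$ is large enough, every peak $i$ with $i\ge1$ and $i+\tau_i<N$ satisfies*
$$\mathcal F:=\sum_{t=-1}^{\tau_i}\mathcal F_{i+t}\ge c\,\frac{R_i^{3/20}}{\sigma_i}.$$

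*Proof.* Drop the index $i$ from $k,\sigma,R,\tau$, and set
$$\Lambda=2^{11\delta\tau}\le2R^{3\delta},\qquad y=\frac{h_i}{2\Lambda}=\frac1{8\Lambda k}.$$
Then $2y\le h_{i+t}\le2\Lambda^2y$ for $-1\le t\le\tau$.

*Step 1: a small value of $d(W_i)$ is amplified at a nearby time.* At a point of height in $[y/2,3y/2]$, write $r_t=|W_{i+t}|$ and $d_t=d(W_{i+t})$. Let $\eta=\max_{-1\le t<\tau}|r_{t+1}-r_t^2|$. We claim that
$$\min(d_0,2^\tau d_0^2)\le C\max_{-1\le t\le\tau}d_t^2+C2^\tau\eta^2.\tag{3.5}$$
This is clear if $\eta>d_0/10$, or if some $d_t>\frac1{10}$. Otherwise there are two possibilities.

- If $r_0\le\frac1{10}$, then $0.9\,r_0\le r_{-1}^2\le1.1\,r_0$, and so $d_{-1}^2\ge0.9\,d_0$.
- If $|r_0-1|\le\frac1{10}$, then by induction $|r_t-1|\le\frac1{10}$ for $t\ge0$, and $d_{t+1}\ge1.9\,d_t-\eta\ge1.8\,d_t$. Hence $d_\tau^2\ge2^\tau d_0^2$.

This proves (3.5). Let $Q$ be the mean of its left side over the strip of heights $[y/2,3y/2]$. Using Lemma 5 to bound $\eta$, we obtain
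$$kQ\le C\Lambda^2k\mathcal F+CR^{1/4}\log R.\tag{3.6}$$

Next apply Lemma 6 and (2.5), splitting $d(W_i)$ according to whether or not it is at most $2^{-\tau}$. This gives $y|\partial_xW_i(\cdot,y)|\le g_1+g_2$, where
$$\|g_1\|_2^2\le C(R^{-1/4}Q+1/k),\qquad\|g_2\|_1\le CQ,\qquad\|g_2\|_\infty\le C.\tag{3.7}$$
In particular $\|g_2\|_{4/3}\le CQ^{3/4}$.

*Step 2: the part of $v_i$ at the interface is spread out.* Let $Y=\sqrt R/k\le1/\sigma$. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Define $\varphi$ by $\hat\varphi(\xi)=\psi(Y\xi)\hat v_i(\xi)$. By (2.2),
$$\Omega:=\sum_\xi\psi(Y\xi)|\hat v_i(\xi)|^2\ge\max\Big\{\|\varphi\|_2^2,\ \frac1{4\sigma}\Big\}.$$
Since $i$ is a peak, $a_i=2k-k_{i+1}\ge(2-2^{11\delta})k\ge k/2$. For $L\ge16$ we get $a_iY\ge\sqrt R/2\ge2$, so (2.6) applies. The function $\varphi$ is obtained from $P_Yv_i$ by the multiplier $\psi(Y\xi)e^{Y\xi}$, whose convolution kernel has bounded $L^1$ norm. Taking square roots in (2.6), we find
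$$|\varphi|\le\varphi_1+C/R,\qquad\|\varphi_1\|_4\le CY^{1/4}.\tag{3.8}$$

*Step 3: comparison.* On the support of $\hat\varphi$ we have $|\xi|\le k/2$, so that $1/(16\Lambda)\le y(k-\xi)\le1$. Therefore
$$\big\langle iy\,\partial_xW_i(\cdot,y),\,e^{-ikx}\varphi\big\rangle=\sum_\xi y(k-\xi)e^{y(k-\xi)}\psi(Y\xi)|\hat v_i(\xi)|^2\ge\frac\Omega{16\Lambda}.$$
Hölder's inequality, with (3.7) and (3.8), now gives
$$\Omega\le C\Lambda\big(\Omega^{1/2}\|g_1\|_2+Y^{1/4}Q^{3/4}+Q/R\big).$$
Absorbing $\Omega^{1/2}$ and multiplying by $k$, we get
$$R/4\le k\Omega\le C\Lambda^2\big(1+R^{-1/4}kQ+R^{1/8}(kQ)^{3/4}\big).$$
For large $L$, this forces $kQ\ge c\Lambda^{-3}R^{7/6}$. The last term of (3.6) is then negligible, and
$$k\mathcal F\ge c\Lambda^{-5}R^{7/6}\ge cR^{7/6-15\delta}\ge cR^{23/20}.$$
Dividing by $k=R\sigma$ proves the lemma. ∎

### 3.4 Proof of Theorem 1

The constants $\varepsilon,\delta,L$ are now fixed. The indices with $\rho_j=L\sigma_j$ contribute at most $4L\sum_jh_j$ to (1.5), and this is bounded by (3.4).

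Assign to every other $j$ an index $i$ with $\rho_j=2^{-11\delta|i-j|}k_i$. Then $\rho_i\le2^{11\delta|i-j|}\rho_j=k_i$, so $i$ is a peak. Moreover $\rho_j\ge\sigma_j\ge2^{-\delta|i-j|}\sigma_i$, which gives $2^{10\delta|i-j|}\le R_i$. Summing a geometric series, we obtain
$$\sum_{j\text{ assigned to }i}\frac1{\sigma_j}\le C\,\frac{R_i^{1/10}}{\sigma_i}.\tag{3.9}$$

If Lemma 10 applies to $i$, the right side of (3.9) is at most
$$CR_i^{-1/20}\sum_{t=-1}^{\tau_i}\mathcal F_{i+t}\le C\sum_{t=-1}^{\tau_i}2^{-t/5}\mathcal F_{i+t}.$$
The sum over all such peaks is at most $C\sum_{j<N}\mathcal F_j$, which is bounded by (3.4).

The remaining peaks have $i=0$ or $\tau_i\ge N-i$. By (3.1) we have $R_i\le C\sigma_i^3$, so the right side of (3.9) is at most $CR_i^{-1/5}\le C2^{-4\tau_i/5}$. These terms also have a bounded sum. This proves (1.5).

For (a), take all the $\sigma_j$ equal to $\max_{i\le N}w(2^i)$.

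For (b), tightness gives $w(\theta)=O(\max\{1,\sigma(\theta)\})$. For large $j_0$, a large constant multiple of the sequence $\max\{1,\sigma(2^{\max(j,j_0)})\}$ then satisfies (1.4) for every $N$. Hence $\sum_j1/\max\{1,\sigma(2^j)\}$ converges. In particular $\sigma(2^j)>1$ for large $j$, so $\sum_j1/\sigma(2^j)$ converges.

Finally, the uniform convergence theorem [BGT87, Theorem 1.2.1] states that $\sigma(a\theta)/\sigma(\theta)\to1$ uniformly for $a$ in compact subsets of $(0,\infty)$. So the convergence of this series is equivalent to (1.6). ∎

## 4. Edge asymptotics for flat bands

In this section, constants may depend on $\sigma$ and on the model constructed.

### 4.1 A model with a prescribed scale

Define $\log s(t)$, for large $t$, by convolving $\log\sigma(e^t)$ with a smooth compactly supported probability density. By the uniform convergence theorem, $s(t)\sim\sigma(e^t)$, and every derivative of $\log s$ tends to $0$. We may therefore replace $\sigma(\theta)$ by $s(\log\theta)$, which we abbreviate to $\sigma$. We work on a half-line $t\ge t_0$ on which $|(\log s)'|\le\frac12$.

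By (1.6), $1/s$ is integrable, and it follows that $s(t)\to\infty$. Define a function $g_0$ to the right of $0$ by
$$X(t)=\int_t^\infty\frac{\mathrm dt'}{s(t')},\qquad g_0(X(t))=e^{-t}.$$
Since $\mathrm d/\mathrm dX=-s\,\mathrm d/\mathrm dt$, induction on $l$ gives
$$g_0'(X(t))=s(t)e^{-t},\qquad g_0^{(l)}(X(t))=s(t)^le^{-t}(1+o(1))\quad\text{as }t\to\infty.\tag{4.1}$$
As $s(t)=e^{o(t)}$, all derivatives of $g_0$ vanish at $0^+$. Also $g_0''>0$ near $0$.

We can thus choose a smooth even function $B\ge0$ on the circle with three properties:

- it vanishes exactly on $I$;
- it equals $g_0'(\operatorname{dist}(\phi,I))$ on a short *collar* outside each endpoint of $I$;
- it has a single critical point in each gap of $I$.

Let $b$ be the mean of $B$, and set $D=b-B$. This function is smooth, even and of mean zero, so $D=\sum_r2r\gamma_r\cos r\phi$ for a real, rapidly decreasing sequence $\gamma$. Its Fermi seas are as stated in Theorem 2.

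### 4.2 Oscillating limit of the coefficients

For each of the $2n$ endpoints $a$ of $I$, let $\epsilon_a=1$ if the gap lies to the right of $a$, and $\epsilon_a=-1$ otherwise. Put $A_a=A$ in the first case and $A_a=\bar A$ in the second. Let $\phi_a=a+\epsilon_aX(\log\theta)$, which tends to $a$.

**Lemma 11.** *Write $\nu=b\theta+p\sigma$. There are numbers $c_a(\theta)$ of modulus $1$ such that*
$$\sigma J_\nu=\sum_ac_a(\theta)e^{i\nu\phi_a}A_a(p)+o(1)\qquad\text{as }\theta\to\infty,\tag{4.2}$$
*uniformly for $p$ in compact subsets of $(0,\infty)$. Moreover, for each integer $q\ge1$, all $p>0$ and all large $\theta$,*
$$\sigma|J_\nu|\le C_q\,p^{-q}.\tag{4.3}$$

*Proof.* Let $\Theta(\phi)=\nu\phi-\theta\Phi(\phi)$, so that $\Theta'=p\sigma+\theta B>0$. Since $J_\nu$ is real and $e^{i\Theta}$ is periodic,
$$J_\nu=\frac1{2\pi}\int e^{i\Theta}\,\mathrm d\phi=\frac1{2\pi i}\int e^{i\Theta}\frac{\Theta''}{\Theta'^2}\,\mathrm d\phi.$$
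The last integrand vanishes on $I$. Between an endpoint $a$ and the critical point of $B$ in the adjacent gap, we use the variable $r=\theta B/\sigma$. This gives
$$\sigma J_\nu=\sum_a\frac{\epsilon_a}{2\pi i}\int_0^{r_a}\frac{e^{i\Theta}}{(r+p)^2}\,\mathrm dr,\qquad\text{where }r_a\to\infty.\tag{4.4}$$
In particular $\sigma|J_\nu|\le C/p$, which proves (4.3) for $p\le1$.

On the collar of $a$, write $\phi=a+\epsilon_aX(t)$ with $t=\log\theta-v$. Then $r=e^vs(t)/\sigma$, and hence $|v|\le2|\log r|$. Integrating $\Theta'$ gives
$$\Theta(\phi)=\Theta(\phi_a)+\epsilon_a\Big(e^v-1+p\int_0^v\frac{\sigma\,\mathrm dv'}{s(\log\theta-v')}\Big).$$
For fixed $r$ and large $\theta$, the corresponding point lies in the collar, and $v\to\log r$. The bracket therefore tends to $r-1+p\log r$. Dominated convergence in (4.4) now proves (4.2), with $c_a=e^{-i\theta\Phi(\phi_a)-i\epsilon_a}$, provided that
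$$\int_0^\infty\frac{e^{ir}r^{ip}}{(r+p)^2}\,\mathrm dr=2\pi i\,A(p).$$
To check this identity, rotate the contour to the positive imaginary axis, and integrate by parts using the primitive $r/(p(r+p))$ of $(r+p)^{-2}$. The integral becomes
$$-\frac ip\int_0^{i\infty}e^{ir}r^{ip}\,\mathrm dr=\frac{e^{-\pi p/2}}p\,\Gamma(1+ip)=2\pi i\,A(p).$$

For $p\ge1$, we integrate $e^{i\Theta}$ by parts $q$ times. The resulting amplitude is a linear combination of terms
$$\Theta'^{-q}\prod_j\frac{\Theta^{(l_j+1)}}{\Theta'},\qquad l_j\ge1,\quad\sum_jl_j=q.$$
These terms vanish on $I$. Away from $I$ and the collars, $B$ is bounded below, so they are $O((p\sigma)^{-q})$.

On a collar, (4.1) gives $|\Theta^{(l+1)}|\le Cs(t)^l\,\theta B$, so each term is at most $Cs(t)^q\,\theta B/\Theta'^{q+1}$. We also have $\theta B\,|\mathrm d\phi|\le2\sigma\,\mathrm dr/s(t)$. Since $(\log s)'\to0$,
$$(s(t)/\sigma)^{q-1}\le C_qe^{|v|/4}\le C_q(r^{1/2}+r^{-1/2}).$$
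The collars therefore contribute at most
$$\frac{C_q}\sigma\int_0^\infty\frac{r^{1/2}+r^{-1/2}}{(r+p)^{q+1}}\,\mathrm dr\le\frac{C_q}\sigma\,p^{1/2-q}.$$
As $q$ is arbitrary, (4.3) follows. ∎

The function $A$ is the Fourier transform of an exponentially chirped wave, familiar from Hawking's computation of particle creation [Haw75]. As in that setting, its modulus has the Planck form
$$|A(p)|^2=\frac1{2\pi p\,(e^{2\pi p}-1)}.\tag{4.5}$$

### 4.3 The limiting distribution

As in [Wal23, Section 3], the rescaled coefficients oscillate, and the oscillations decouple the different momenta. The averaging used informally there is replaced here by a trace norm estimate.

*Proof of Theorem 2.* Fix $x>0$, and let $\ell=b\theta+x\sigma+O(1)$ be an integer. Identify $l^2(\mathbb Z_{\ge0})$ with the step functions of mesh $1/\sigma$ in $L^2(\mathbb R_+)$. The operator $\mathsf H$ of (1.2) then has the kernel $\sigma J_{\ell+1+\lfloor\sigma p\rfloor+\lfloor\sigma p'\rfloor}$.

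Let $\mathsf A_a$ be the Hilbert–Schmidt operator with kernel $A_a(x+p+p')$. Let $\mathsf U_a$ be multiplication by $e^{i\lfloor\sigma p\rfloor\phi_a}$. By Lemma 11 and dominated convergence, there are unimodular numbers $c_a'$ such that
$$\Big\|\mathsf H-\sum_a\mathsf H_a\Big\|_{\rm HS}\to0,\qquad\mathsf H_a=c_a'\,\mathsf U_a\mathsf A_a\mathsf U_a.$$

For $a\ne a'$, the difference $\phi_a-\phi_{a'}$ stays away from $2\pi\mathbb Z$. The integral of $e^{i\lfloor\sigma p\rfloor(\phi_a-\phi_{a'})}$ over any bounded interval is thus $O(1/\sigma)$, and $\mathsf U_a\mathsf U_{a'}^*\to0$ weakly.

A bounded family of operators tending weakly to $0$, placed between two fixed Hilbert–Schmidt operators, tends to $0$ in trace norm. (This is immediate for operators of finite rank, and follows in general by approximation.) So $\mathsf H_a\mathsf H_{a'}^*$ and $\mathsf H_a^*\mathsf H_{a'}$ tend to $0$ in trace norm. In that norm,
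$$1-\mathsf H\mathsf H^*=1-\sum_a\mathsf H_a\mathsf H_a^*+o(1)=\prod_a(1-\mathsf H_a\mathsf H_a^*)+o(1).$$
Each factor has determinant $\det(1-\mathsf A_a\mathsf A_a^*)$. This equals $G(x)$ for both signs of $\epsilon_a$, because $G(x)$ is real. Taking determinants and traces, we obtain
$$\mathbb P_{\theta\gamma}(k_{\max}<\ell)\to G(x)^{2n},\qquad T_\theta(\ell)\to T(x):=2n\int_x^\infty(p-x)|A(p)|^2\,\mathrm dp.$$

The function $G$ is continuous on $(0,\infty)$ and tends to $1$ at infinity. By (1.3) we have $G^{2n}\le e^{-T}$, and by (4.5) we have $T(x)\to\infty$ as $x\to0^+$. Hence $G(0^+)=0$, and monotonicity gives the limit $0$ for $x\le0$.

It remains to bound the tails uniformly for large $\theta$. By (4.3), $T_\theta(b\theta+x\sigma)\le C_qx^{-q}$ for all $x\ge1$ and all $q$. Since $T_\theta$ is convex and $T(1)>T(2)$, we also have $T_\theta(b\theta-x\sigma)\ge cx$ for $x\ge0$. By (1.3), both tails of $(k_{\max}-b\theta)/\sigma$ decay faster than any power, so all moments converge. ∎

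## 5. Conclusion and perspectives

For a fixed hopping profile, the multicritical hierarchy does not end in an interface of bounded width. Among slowly varying scales, the attainable ones are exactly those satisfying (1.6), and each is attained with any finite number of cuts.

Two restrictions in Theorem 1 remain. The width is measured at a probability level close to $1$, and we have not proved the same bound for the interquartile range. We also compare the width with a regular sequence of scales, and we do not know whether $\int^\infty\mathrm d\theta/(\theta\,w(\theta))$ is itself always finite. It would also be interesting to find an integrable equation for $G$, in the role that the Painlevé II hierarchy plays for $F_{2m+1}$.

## Appendix A. Exceptional couplings

*Proof of Proposition 4.* Let $O_i$ be the set of $\gamma\in\mathcal H$ for which there are $\theta>i$ and $\mu\in\mathbb Z$ with
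$$\mathbb P_{\theta\gamma}(|k_{\max}-\mu|\le\omega(\theta))>1-1/i.$$
This set is open, by continuity in total variation. By Baire's theorem, it suffices to show that it is dense.

Smooth odd functions $\Phi$ vanishing near $0$ correspond to a dense subset of $\mathcal H$. Indeed, smoothly cutting off a smooth odd function within distance $\eta$ of $0$ changes it by $O(\eta^{1/2})$ in $H^1$.

Fix such a $\Phi$. Choose a smooth, even, non-zero function $\beta$ with $0\le\beta\le\frac12$, supported where $\Phi=0$. For a large integer $N$, set
$$\theta=N^{2/3},\qquad\Psi_N=2\operatorname{Im}\log(1+\beta e^{iN\phi}),\qquad\Phi_N=\Phi+\Psi_N/\theta.$$
The function $\Psi_N$ is odd and $\|\Psi_N\|_{H^{1/2}}^2=O(N)$, so $\Phi_N\to\Phi$ in $H^{1/2}$. Since $\Phi\Psi_N=0$, we have
$$e^{i\theta\Phi_N}=\beta e^{iN\phi}+(e^{i\theta\Phi}-1)+\sum_{l\ge0}\beta_le^{-ilN\phi},\qquad\beta_l=(1-\beta^2)(-\beta)^l.$$

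Fix an integer $\ell$. The quantity $T_\theta(N+\ell)^{1/2}$ is a seminorm of the symbol, and for large $N$ it involves only frequencies above $N/2$. The second term above has $H^2$ norm $O(\theta^2)$, so its seminorm is $O(\theta^2N^{-3/2})=o(1)$. The series has seminorm $O(N^{-1/2}\sum_l\|\beta_l'\|_2)=o(1)$. Hence, for the model defined by $\Phi_N$,
$$T_\theta(N+\ell)\to\sum_\nu(\nu-\ell)_+|\hat\beta(\nu)|^2\qquad\text{as }N\to\infty.$$
This limit tends to $0$ as $\ell\to+\infty$, and to $\infty$ as $\ell\to-\infty$. By (1.3), $k_{\max}-N$ is tight. So the sequence $\gamma$ defined by $\Phi_N$ lies in $O_i$ for large $N$. ∎

## References

- [BBW23] D. Betea, J. Bouttier and H. Walsh, *Multicritical Schur measures and higher-order analogues of the Tracy–Widom distribution*, arXiv:2307.05303.
- [BDJ99] J. Baik, P. Deift and K. Johansson, *On the distribution of the length of the longest increasing subsequence of random permutations*, J. Amer. Math. Soc. 12 (1999), 1119–1178.
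- [BGT87] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
- [Dyn93] E. M. Dyn'kin, *The pseudoanalytic extension*, J. Anal. Math. 60 (1993), 45–70.
- [Haw75] S. W. Hawking, *Particle creation by black holes*, Comm. Math. Phys. 43 (1975), 199–220.
- [KZ21a] T. Kimura and A. Zahabi, *Universal edge scaling in random partitions*, arXiv:2012.06424.
- [KZ21b] T. Kimura and A. Zahabi, *Unitary matrix models and random partitions: universality and multi-criticality*, arXiv:2105.00509.
- [LDMS18] P. Le Doussal, S. N. Majumdar and G. Schehr, *Multicritical edge statistics for the momenta of fermions in nonharmonic traps*, Phys. Rev. Lett. 121 (2018), 030603.
- [Oko01] A. Okounkov, *Infinite wedge and random partitions*, Selecta Math. 7 (2001), 57–81.
- [Tao01] T. Tao, *Global regularity of wave maps II. Small energy in two dimensions*, Comm. Math. Phys. 224 (2001), 443–544.
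- [Tit26] E. C. Titchmarsh, *The zeros of certain integral functions*, Proc. London Math. Soc. 25 (1926), 283–302.
- [Wal23] H. Walsh, *Interface fluctuations associated with split Fermi seas*, arXiv:2311.02056.
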